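# Two Variables Suffice for the Two-Trust-Region Subproblem in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-trust-region subproblem (TTRS) asks for the minimum of a nonconvex quadratic on the intersection of two ellipsoids in $\mathbb{R}^n$, which we assume to have an interior point. Its basic semidefinite programming (SDP) relaxation can have a gap. We show that, for every $n$, an optimal solution of this relaxation determines two explicit affine functions with the following property: requiring their $2\times2$ moment matrix to be singular closes the gap. As consequences, TTRS reduces to a search over one angle, and its lifted convex hull is an intersection of two-variable hulls. Moreover, $O(\epsilon^{-1/2})$ copies of the basic relaxation, each with one more linear inequality, reach normalized accuracy $\epsilon$ regardless of $n$. We also obtain an S-lemma for two ellipsoids with univariate polynomial multipliers. It reaches the same accuracy with SDPs of size polynomial in $n$ and $\log(1/\epsilon)$. For seven ellipsoids, by contrast, $\Omega(n^{1/3})$ variables can be necessary.

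**Key words.** trust-region subproblem, CDT problem, semidefinite programming, S-lemma

**AMS subject classifications.** 90C20, 90C22, 90C26

## 1. Introduction

Our subject is the two-trust-region subproblem

$$
\text{(TTRS)}\qquad v^*:=\min_{x\in\mathbb{R}^n}\ f(x):=x^TCx+2c^Tx\quad\text{s.t.}\quad g_i(x):=1-(x-a_i)^TA_i(x-a_i)\ge0,\quad i=1,2.
$$

Here $C$ is symmetric and $A_1,A_2$ are positive definite. We write $E_i:=\{x:g_i(x)\ge 0\}$ and $F:=E_1\cap E_2$. The problem goes back to Celis, Dennis, and Tapia [10].

With one ellipsoid, the S-lemma [15] makes the basic SDP relaxation exact. With two it can fail, and Ai and Zhang [2] determined when it does. Ye and Zhang [20] proposed a trajectory-following method for TTRS. Polynomial-time algorithms were later given by Bienstock [5] and by Sakaue et al. [16]. These rest on real algebraic geometry and on eigenvalue computations, and not on convex relaxation.

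Much effort has gone into repairing the relaxation. Burer and Anstreicher [8] added second-order-cone cuts. Yang and Burer [19] found all the missing inequalities for $n=2$, and used them heuristically for larger $n$. Further strengthenings appear in [3, 7, 11, 21] and, most recently, in [9]. Anstreicher [4] branches on eigenvectors of $X-xx^T$, a source of disjunctions also used in [17]. Several of these methods perform very well. To our knowledge, however, none has been proved to close the gap using a number of branching directions independent of $n$.

We show that TTRS is a two-variable problem in every dimension. Solve the basic relaxation once. If it is not exact, then $X-xx^T$ has a single nonzero eigenvalue, with eigenvector $\xi$. The two variables are the derivatives of $g_1$ and $g_2$ in the direction $\xi$. Theorem 2.1 states that the relaxation becomes exact once the rank-one condition is imposed on these two functions alone. Only their ratio matters, so one-dimensional branching suffices.

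Section 2 states this result and its consequences, and sections 3 and 4 prove it. Section 5 derives SDP certificates of polynomial size for high accuracy. Section 6 shows that no bounded number of variables suffices for seven ellipsoids.

The work of Agrachev [1] and of Blekherman and Dunbar [6] on three quadratic forms prompted our search for a one-parameter family of certificates. There, infeasibility is detected by a loop of linear combinations having one negative eigenvalue. Our proofs do not use that theory.

Two qualifications apply throughout. First, the two variables depend on the objective, so we do not obtain one finite SDP that serves all objectives. Second, we start from an exact solution of the basic relaxation, and we count SDPs and their sizes without analyzing rounding errors.

### 1.1. Notation and a standing assumption

We assume that $F$ has nonempty interior. The letter $Y$ always denotes a matrix

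$$
Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0 .
$$

The linearization of a quadratic $p(x)=x^TPx+2b^Tx+\beta$ is $p[Y]:=P\bullet X+2b^Tx+\beta$. We apply this notation entrywise to vectors and matrices of quadratics. If $p\ge0$ on $\mathbb{R}^n$, then $p[Y]\ge0$.

The number $R$ is the length of the longest semiaxis of $E_1$ and $E_2$. A pair $(i,j)$ is always $(1,2)$ or $(2,1)$.

## 2. Relaxations of TTRS

This section introduces the two variables and states the results. The proofs follow in sections 3–6.

### 2.1. The basic relaxation

The basic relaxation is

$$
\text{(SDP)}\qquad v_0:=\min\{f[Y]:Y\in\mathcal S\},\qquad \mathcal S:=\{Y:g_1[Y]\ge0,\ g_2[Y]\ge0\},
$$

and its gap is $\gamma:=v^*-v_0\ge0$. The set $\mathcal S$ is compact and has a strictly feasible point. By duality, there are $\lambda_1,\lambda_2\ge0$ such that

$$
L(x):=f(x)-v_0-\lambda_1g_1(x)-\lambda_2g_2(x)\ge0\qquad\forall\,x\in\mathbb{R}^n.
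$$

Put $H:=C+\lambda_1A_1+\lambda_2A_2\succeq0$.

Let $\bar Y$ be an optimal extreme point of (SDP). There are three linear constraints, so its rank $r$ satisfies $r(r+1)/2\le3$ by Pataki's bound [14]. If $r=1$, then TTRS is solved. **From now on we assume $r=2$**, that is,

$$
\bar X=\bar x\bar x^T+\rho\,\xi\xi^T,\qquad \rho>0,\quad\|\xi\|=1 .
$$

Complementary slackness gives $\lambda_ig_i[\bar Y]=0$ and $0=L[\bar Y]=L(\bar x)+\rho\,\xi^TH\xi$. Therefore

$$
L(x)=(x-\bar x)^TH(x-\bar x),\qquad H\xi=0. \tag{1}
$$

### 2.2. Choice of the two variables

Define

$$
\alpha_i:=\xi^TA_i\xi,\qquad u_i(x):=\frac{\xi^TA_i(x-a_i)}{\alpha_i},\qquad \mu_i:=\lambda_i\alpha_i,\qquad \nu:=\mu_1+\mu_2 .
$$

For $x\in E_i$, the number $u_i(x)$ is the signed distance from $x$ to the midpoint of the chord of $E_i$ through $x$ parallel to $\xi$.

By (1), $\nu=-\xi^TC\xi\le|\lambda_{\min}(C)|$. The Cauchy–Schwarz inequality and $\alpha_i\ge R^{-2}$ give

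$$
u_i^2\le R^2(1-g_i)\ \text{ on }\mathbb{R}^n,\qquad\text{and hence}\qquad u_i^2[Y]\le R^2\ \text{ on }\mathcal S. \tag{2}
$$

With $u:=(u_1,u_2)^T$, let $U[Y]:=(uu^T)[Y]$, a positive semidefinite $2\times 2$ matrix. Set

$$
\mathcal S_\xi:=\{Y\in\mathcal S:\det U[Y]=0\}.
$$

This set is defined for any unit vector $\xi$, and it contains the rank-one lift of every point of $F$.

**Theorem 2.1.** *For every $n$, the following hold.*

(i) $v^*=\min\{f[Y]:Y\in\mathcal S_\xi\}$.

(ii) *For every $Y\in\mathcal S$, both pairs $(i,j)$, and every $\theta<1$,*

$$
v^*\le f[Y]+\frac{\mu_j}{1-\theta}\,(u_j-\theta u_i)^2[Y]. \tag{3}
$$

(iii) *The infimum of the right side of (3) over $Y\in\mathcal S$, both pairs, and $\theta\in[-1,1)$ equals $v^*$.*

The proof is constructive. It converts $Y$ into a point of $F$ whose objective value is at most the right side of (3).

Taking $Y=\bar Y$ and $\theta=0$ in (3) gives

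$$
\gamma\le\nu R^2. \tag{4}
$$

We therefore measure errors in units of $\nu R^2$.

Yang and Burer asked which valid inequalities must be added to (SDP). In every dimension, those that come from two variables are enough.

**Corollary 2.2.** *The convex hull of the rank-one lifts of the points of $F$ equals $\bigcap_{\|\xi\|=1}\operatorname{Conv}(\mathcal S_\xi)$.*

### 2.3. Closing the gap by SDP

We give two ways to enforce $\det U[Y]=0$. The first divides the $(u_1,u_2)$-plane into $2N$ double wedges. Put $\theta_k:=1-2k^2/N^2$ and

$$
v_N:=\min_{(i,j)}\ \min_{1\le k\le N}\ \min\big\{f[Y]:Y\in\mathcal S,\ \big((u_j-\theta_{k-1}u_i)(u_j-\theta_ku_i)\big)[Y]\le0\big\},
$$

where $N\ge 1$ and an infeasible subproblem has value $+\infty$.

**Theorem 2.3.** *For all $n$ and $N\ge1$, we have $v^*-2\nu R^2/N^2\le v_N\le v^*$.*

The second way lets the multipliers depend on the ratio of the two variables. Let $\mathrm M_d(t)$ be the following system. For each pair $(i,j)$, find univariate polynomials $\sigma_0,\dots,\sigma_3$ of degree at most $d$ such that, for all $\theta\in[-1,1]$ and $x\in\mathbb{R}^n$,

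$$
\begin{gathered}
\sigma_0(\theta)\ge1,\qquad \sigma_1(\theta)\ge0,\qquad\sigma_2(\theta)\ge0,\\
\sigma_0(\theta)\big(f(x)-t\big)-\sigma_1(\theta)g_1(x)-\sigma_2(\theta)g_2(x)+\sigma_3(\theta)\big(u_j(x)-\theta u_i(x)\big)^2\ge0 .
\end{gathered} \tag{5}
$$

A symmetric matrix polynomial of degree at most $2k$ is positive semidefinite on $[-1,1]$ exactly when it equals $S_0+(1-\theta^2)S_1$, where $S_0,S_1$ are matrix sums of squares of degrees at most $2k$ and $2k-2$ [12]. Thus $\mathrm M_d(t)$ is an SDP feasibility problem with a fixed number of blocks, each of order $O(nd)$.

**Theorem 2.4.** *If $\mathrm M_d(t)$ is feasible, then $t\le v^*$. Conversely, there is an absolute constant $c_0$ such that, for $0<\epsilon\le\frac12$, the system is feasible whenever*

$$
t\le v^*-\epsilon\,\nu R^2\qquad\text{and}\qquad d\ge c_0\,n^3\log^2(n/\epsilon).
$$

In particular, every strict lower bound on $v^*$ has a certificate of the form (5). By (4), bisection on $t$ determines $v^*$ to within $2\epsilon\nu R^2$ using $O(\log(1/\epsilon))$ SDPs of size polynomial in $n$ and $\log(1/\epsilon)$.

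Our last result shows that the number of constraints matters.

**Theorem 2.5.** *For every $k\ge2$ there is a quadratic minimization problem over seven ellipsoids with a common interior point, in dimension $n=2k^3+4$, with the following property. For any affine functions $\ell_1,\dots,\ell_r$ with $r\le k/15$, the basic relaxation still has a gap after the moment matrix of $(1,\ell_1,\dots,\ell_r)$ is required to have rank one.*

## 3. Analysis along lines

The function $L$ is constant on each line parallel to $\xi$. We now describe the values that the constraints can take on such a line.

Put $q_i:=g_i/\alpha_i$, so that

$$
f=v_0+L+\mu_1q_1+\mu_2q_2. \tag{6}
$$

Direct expansion gives

$$
u_i(x+s\xi)=u_i(x)+s,\qquad q_i(x+s\xi)=q_i(x)-2s\,u_i(x)-s^2 .
$$

Hence $h_i:=q_i+u_i^2$ and $w:=u_1-u_2$ are constant on lines parallel to $\xi$.

For $z\in\mathbb{R}^2_+$, regarded as a target value for $q=(q_1,q_2)$, define

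$$
\Phi(x,z):=L(x)+\mu_1z_1+\mu_2z_2 .
$$

Let $\Gamma(x,z)$ be the symmetric $2\times2$ matrix with

$$
\Gamma_{ii}:=h_i(x)-z_i,\qquad \Gamma_{12}:=\tfrac12\big(\Gamma_{11}+\Gamma_{22}-w(x)^2\big).
$$

Both $\Phi$ and $\Gamma$ are unchanged when $x$ moves along $\xi$, and $\Phi$ is convex and nonnegative. Geometrically, $\Gamma(x,0)\succ0$ says that the chords of $E_1$ and $E_2$ on the line $x+\mathbb{R}\xi$ have strictly alternating endpoints.

Expanding the definition gives, for $\kappa\in\mathbb{R}^2$,

$$
\kappa^T\Gamma(x,z)\kappa=\big(\kappa^Tu(x)\big)^2+(\kappa_1+\kappa_2)\,\kappa^T\big(q(x)-z\big). \tag{7}
$$

**Lemma 3.1.** *Let $\bar z:=q[\bar Y]$. Then $\Phi(\bar x,\bar z)=0$ and $\Gamma(\bar x,\bar z)=U[\bar Y]\succeq0$.*

*Proof.* The first claim is complementary slackness. A quadratic $p$ that is constant along $\xi$ satisfies $p[\bar Y]=p(\bar x)$. Apply this to the left side of (7) with $z=\bar z$. The linearization of the right side is $\kappa^TU[\bar Y]\kappa$. ∎

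**Lemma 3.2.** *Suppose $z\ge0$ and $\Gamma(x,z)$ is positive semidefinite and singular. Then the line $x+\mathbb{R}\xi$ contains a point $x'\in F$ with $f(x')=v_0+\Phi(x,z)$.*

*Proof.* Write $\Gamma(x,z)=bb^T$ with $b\in\mathbb{R}^2$. Then

$$
(b_1-b_2)^2=\Gamma_{11}+\Gamma_{22}-2\Gamma_{12}=w(x)^2 .
$$

Replacing $b$ by $-b$ if necessary, we have $b_1-b_2=w(x)$. The point $x':=x+(b_1-u_1(x))\xi$ then satisfies $u(x')=b$. Consequently

$$
q_i(x')=h_i(x)-b_i^2=z_i\ge0 .
$$

Thus $x'\in F$, and (6) gives its objective value. ∎

## 4. Global analysis of the gap

Lemma 3.2 requires $\Gamma$ to lie on the boundary of the positive semidefinite cone. Lemma 3.1 supplies a point of that cone at zero cost. Together they allow us to replace the boundary condition by a single inequality.

**Proposition 4.1.** *It holds that*

$$
\gamma=\min_{\|\kappa\|=1}\ \inf\big\{\Phi(x,z):x\in\mathbb{R}^n,\ z\ge0,\ \kappa^T\Gamma(x,z)\kappa\le0\big\}. \tag{8}
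$$

*Proof.* Let $x^*$ solve TTRS. Take $z=q(x^*)$ and a unit vector $\kappa$ orthogonal to $u(x^*)$. By (7) and (6), the pair $(x^*,z)$ is feasible in (8) and has $\Phi=\gamma$.

Conversely, let $(x,z)$ be feasible for some $\kappa$. The smallest eigenvalue of $\Gamma$ is nonpositive at $(x,z)$ and nonnegative at $(\bar x,\bar z)$. It therefore vanishes at some point $(\hat x,\hat z)$ of the segment between them. Since $\Phi$ is convex and $\Phi(\bar x,\bar z)=0\le\Phi(x,z)$, we have $\Phi(\hat x,\hat z)\le\Phi(x,z)$. Lemma 3.2 now gives $\gamma\le\Phi(x,z)$. ∎

After the substitution $z_i=s_i^2$, the inner problem in (8) has a convex quadratic objective and just one quadratic constraint. So TTRS is a search over one angle among generalized trust-region subproblems.

To pass from points to matrices, we use the rank-one decomposition of Sturm and Zhang [18]. It states that if $Y\succeq0$ and $M\bullet Y=0$, then $Y=\sum_lp_lp_l^T$ with $p_l^TMp_l=0$ for every $l$.

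**Lemma 4.2.** *Let $z\ge0$, $\kappa\ne0$, and $\psi(x):=\kappa^T\Gamma(x,z)\kappa$. If $\psi[Y]\le0$, then $\gamma\le L[Y]+\mu^Tz$.*

*Proof.* By Proposition 4.1, it is enough to find $x$ with $\psi(x)\le0$ and $L(x)\le L[Y]$.

Let $M$ and $G$ be the matrices of order $n+1$ that represent $L-L[Y]$ and $\psi$. Decompose $Y$ as above, and write $p_l=(\tau_l,y_l)$ with $\tau_l\in\mathbb{R}$. Then $\sum_lp_l^TGp_l\le0$ and $\sum_l\tau_l^2=1$.

If some $l$ has $\tau_l\neq0$ and $p_l^TGp_l\le0$, take $x=y_l/\tau_l$.

Otherwise the sum has a positive term. It must then have a negative term, and that term has $\tau_l=0$. For this $l$ we have $y_l^THy_l=p_l^TMp_l=0$. Thus $L(\bar x+sy_l)=0$ for all $s$, while $\psi(\bar x+sy_l)\to-\infty$. Take $x=\bar x+sy_l$ with $s$ large. ∎

*Proof of Theorem 2.1.* For (i), let $Y\in\mathcal S_\xi$. Choose $\kappa\ne0$ with $\kappa^TU[Y]\kappa=0$, and put $z=q[Y]\ge 0$. By (7), $\psi[Y]=0$. Lemma 4.2 and (6) give $v^*\le f[Y]$. Equality holds at the lift of a minimizer.

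For (ii), let $(i,j)=(1,2)$; the other pair is symmetric. Put

$$
\kappa:=(-\theta,1)^T,\qquad \Delta:=\frac{(u_2-\theta u_1)^2[Y]}{1-\theta},\qquad z:=q[Y]+(0,\Delta)^T .
$$

Again (7) gives $\psi[Y]=0$. Lemma 4.2 and (6) yield $v^*\le f[Y]+\mu_2\Delta$, which is (3).

For (iii), let $Y$ be the lift of a minimizer $x^*$. For one of the pairs, $u_j(x^*)=\theta^*u_i(x^*)$ with $\theta^*\in[-1,1]$. If $\theta^*<1$, then (3) is an equality at $\theta=\theta^*$. If $\theta^*=1$, the last term of (3) equals $\mu_j(1-\theta)u_i(x^*)^2$, which tends to zero as $\theta\uparrow1$. ∎

*Proof of Corollary 2.2.* The hull is contained in each $\operatorname{Conv}(\mathcal S_\xi)\subseteq\mathcal S$. Suppose $Y\in\mathcal S$ lies outside the hull. Separation gives a quadratic $f$ with $f[Y]<\min_Ff$. The basic relaxation has a gap for this $f$, so section 2.1 provides a direction $\xi$. By Theorem 2.1(i), $Y\notin\operatorname{Conv}(\mathcal S_\xi)$. ∎

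*Proof of Theorem 2.3.* The wedges cover the plane, so $v_N\le v^*$. Let $Y$ be feasible for the wedge with indices $(i,j)$ and $k$. Let $\theta$ be the midpoint of $[\theta_k,\theta_{k-1}]$ and let $\Delta$ be half its length. Then

$$
\Delta=\frac{2k-1}{N^2},\qquad 1-\theta=\frac{(k-1)^2+k^2}{N^2}\ge\frac{(2k-1)^2}{2N^2}.
$$

The identity

$$
(u_j-\theta u_i)^2=(u_j-\theta_{k-1}u_i)(u_j-\theta_ku_i)+\Delta^2u_i^2
$$

and (2) show that the last term of (3) is at most $\mu_j\Delta^2R^2/(1-\theta)\le2\nu R^2/N^2$. ∎

**Example.** Consider the following instance from [8]:

$$
f=-4x_1^2+2x_1x_2-2x_2^2+x_1+x_2,\qquad g_1=1-x_1^2-x_2^2,\qquad g_2=1-\tfrac12(3x_1^2+x_2^2).
$$

Here $v_0=-17/4$ and $v^*=-4$. Writing $y=x_1+x_2$, we find

$$
\lambda=(2,2),\qquad \xi=\tfrac1{\sqrt2}(1,-1)^T,\qquad L=(y+\tfrac12)^2,\qquad \det\Gamma(x,0)=\tfrac1{16}y^2(2-y^2).
$$

The relaxation selects the line $y=-\frac12$. The nearest parallel line on which $\Gamma(x,0)$ is singular is $y=0$, and there $L=\frac14=\gamma$. Lemma 3.2 returns the minimizers $\pm\xi$.

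## 5. Multipliers of polynomial degree

We now prove Theorem 2.4. For each angle in (8), a valid multiplier turns out to be the largest root of a real-rooted polynomial. We then approximate that root by a rational function of $\theta$.

### 5.1. The multiplier as a largest root

The following nondegeneracy property is part of the analysis of Ai and Zhang [2]. It also follows quickly from (8).

**Lemma 5.1.** *If $\gamma>0$, then $\mu_1,\mu_2>0$, $\bar z=0$, and $H$ is positive definite on $\xi^\perp$.*

*Proof.* If $\mu_i=0$, increasing $z_i$ from $(\bar x,\bar z)$ makes $\Gamma_{ii}$ negative while $\Phi$ stays zero. This contradicts (8). So $\mu_i>0$, and $\bar z=0$ by complementary slackness.

Next suppose $Hy=0$ for some nonzero $y\perp\xi$. The strict Cauchy–Schwarz inequality gives $h_1(\bar x+sy)\to-\infty$, while $\Phi(\bar x+sy,0)=0$. This again contradicts (8). ∎

Fix $0<\delta\le\frac12$ and assume $\gamma>\delta\nu R^2$. Then $\nu>0$ by (4). For $\vartheta\in[-2,1-\delta]$ put $\kappa=(-\vartheta,1)^T$. Substitute $x=\bar x+y$ with $y\in\xi^\perp$, and $z=(s_1^2,s_2^2)$.

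Let $J$ and $P(\vartheta)$ be the matrices of $\Phi-\gamma$ and $\kappa^T\Gamma\kappa$ in the coordinates $(1,y,s_1,s_2)$. Both have order $n+2$. The entries of $P$ have degree at most two in $\vartheta$. The matrix

$$
J=\operatorname{Diag}\big(-\gamma,\ H|_{\xi^\perp},\ \mu_1,\ \mu_2\big)
$$

is nonsingular and has exactly one negative eigenvalue.

**Lemma 5.2.** *All roots of $r\mapsto\det(P(\vartheta)+rJ)$ are real. The largest root $r_+$ satisfies $P(\vartheta)+r_+J\succeq0$ and*

$$
\delta/\nu\le r_+\le B:=9/(\delta\nu).
$$

*Proof.* By (8) and continuity, $\Phi\le\gamma$ implies $\kappa^T\Gamma\kappa\ge0$. Since $\Phi(\bar x,0)<\gamma$, the S-lemma [15] gives some $r\ge0$ with $P+rJ\succeq0$.

Consider any $r$ with $P+rJ\succeq0$. The last diagonal entry gives $r\mu_2\ge1-\vartheta\ge\delta$. The first diagonal entry, together with Lemma 3.1 and (2), gives

$$
r\gamma\le\kappa^TU[\bar Y]\kappa\le(1+|\vartheta|)^2R^2\le9R^2 .
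$$

So these values of $r$ form a nonempty compact subset of $[\delta/\nu,B]$. Let $r_+$ be the largest, and put $W:=P+r_+J\succeq0$.

The matrix $W$ is singular, since otherwise $r_+$ could be increased. Moreover, $J^{-1}W$ has the same eigenvalues as the symmetric matrix $W^{1/2}J^{-1}W^{1/2}$. Hence all roots are real.

It remains to exclude a root larger than $r_+$. Suppose $(W+\tau J)p=0$ with $\tau>0$ and $p\ne0$. Then $Wp\neq0$, because $J$ is nonsingular. Therefore $p^TJp=-p^TWp/\tau<0$. It follows that $J$ is positive definite on the hyperplane $(Jp)^\perp$, which does not contain $p$. Thus $W+\tau J$ is positive definite on that hyperplane and annihilates $p$. So $W+\tau J\succeq0$, contrary to the choice of $r_+$. ∎

### 5.2. Rational approximation

The next lemma adapts Newman's construction for approximating $|x|$ [13].

**Lemma 5.3.** *For $k\ge2$ and $0<\eta\le\frac12$, there are symmetric polynomials $S,T$ in $k$ variables, of degree $O(k^3\log^2(k/\eta))$, such that*

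$$
T(e)>0\qquad\text{and}\qquad e_{\min}\le S(e)/T(e)\le(1+\eta)e_{\min}
$$

*for all $e\in(0,\infty)^k$.*

*Proof.* Put $\beta:=\eta/3$, $K:=\lceil\log_2(3/\beta)\rceil$, and $l:=\lceil\log_9(k!/\beta)\rceil$. Define

$$
p(a,b):=\prod_{h=0}^K\big(b-a+2^{-h}(a+b)\big)^{2l}.
$$

Let $0<a\le b$ and $s:=(b-a)/(a+b)\in[0,1)$. Then $p(a,b)>0$ and

$$
\frac{p(b,a)}{p(a,b)}=\prod_{h=0}^K\Big(\frac{2^{-h}-s}{2^{-h}+s}\Big)^{2l}\le1 .
$$

If $b>(1+\beta)a$, then $s\ge2^{-K}$. So some $h\le K$ has $s\le2^{-h}\le2s$, and the ratio is at most $9^{-l}$.

For each permutation $\pi$ of $\{1,\dots,k\}$, let $W_\pi:=\prod_{a<b}p(e_{\pi(a)},e_{\pi(b)})\ge0$. Define the symmetric polynomials

$$
S:=e_1\cdots e_k\sum_\pi W_\pi,\qquad T:=\sum_\pi W_\pi\,e_{\pi(2)}\cdots e_{\pi(k)} .
$$

A permutation that sorts $e$ increasingly has positive weight $W_*$. So $S,T>0$, and $T/S$ is a weighted mean of the numbers $1/e_{\pi(1)}$.

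If $e_{\pi(1)}>(1+\beta)e_{\min}$, comparing the factors pair by pair gives $W_\pi\le9^{-l}W_*$. All such permutations together therefore carry at most a fraction $\beta$ of the weight. Hence

$$
\frac{1-\beta}{(1+\beta)e_{\min}}\le\frac TS\le\frac1{e_{\min}} .
$$

Finally, $(1+\beta)/(1-\beta)\le1+\eta$, and both degrees are at most $k+k(k-1)(K+1)l$. ∎

*Proof of Theorem 2.4.* Suppose $\mathrm M_d(t)$ is feasible, and let $x\in F$. For one of the pairs there is $\theta\in[-1,1]$ with $u_j(x)=\theta u_i(x)$. Then (5) gives $f(x)\ge t$.

For the converse, first suppose $\gamma\le\epsilon\nu R^2$. Then $t\le v_0$, and the constants $(\sigma_0,\dots,\sigma_3)=(1,\lambda_1,\lambda_2,0)$ work. Otherwise section 5.1 applies with $\delta:=\epsilon/3$. By symmetry we treat only $(i,j)=(1,2)$.

*Step 1: a rational multiplier.* Let $r_1,\dots,r_{n+2}$ be the roots in Lemma 5.2. Apply Lemma 5.3 with $k=n+2$ and $\eta:=\delta^3/18$ to the positive numbers $e_a:=2B-r_a$.

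These numbers are the eigenvalues of $2BI+J^{-1}P(\vartheta)$. Their $h$th elementary symmetric function is therefore a polynomial of degree at most $2h$ in $\vartheta$. So $S$ and $T$ become polynomials in $\vartheta$ of degree $O(n^3\log^2(n/\epsilon))$, with $T>0$ on $[-2,1-\delta]$.

Define $\hat r:=2B(1+\eta)-S/T$. Since $e_{\min}=2B-r_+$ and $2\eta B=\delta^2/\nu\le\delta r_+$, we obtain

$$
r_+\le\hat r\le(1+\delta)r_+ .
$$

*Step 2: a certificate for $\vartheta\le1-\delta$.* Because $\Phi\ge0$ and $(1-\delta)\hat r\le r_+$, Lemma 5.2 gives

$$
\hat r\big(\Phi-(1-\delta)\gamma\big)+\kappa^T\Gamma\kappa\ \ge\ r_+(\Phi-\gamma)+\kappa^T\Gamma\kappa\ \ge\ 0 .
$$

By invariance along $\xi$, this holds for all $x\in\mathbb{R}^n$ and $z\ge0$. The left side is affine in $z$, so the coefficients of $z_1$ and $z_2$ are nonnegative:

$$
b_1:=\hat r\mu_1+\vartheta(1-\vartheta)\ge0,\qquad b_2:=\hat r\mu_2-(1-\vartheta)\ge0 .
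$$

Setting $z=0$ and using (6) and (7), we get

$$
\hat r\,(f-v^*+\delta\gamma)-b_1q_1-b_2q_2+(u_2-\vartheta u_1)^2\ge0\quad\text{on }\mathbb{R}^n. \tag{9}
$$

*Step 3: the full interval.* For $\theta\in[-1,1]$ put $\vartheta=\theta-\delta$. From (2) and $\hat r\ge\delta/\nu$,

$$
(u_2-\vartheta u_1)^2\le2(u_2-\theta u_1)^2+2\delta^2u_1^2\le2(u_2-\theta u_1)^2+2\delta\nu R^2\,\hat r\,(1-g_1).
$$

Insert this into (9). By (4), $\delta\gamma+2\delta\nu R^2\le\epsilon\nu R^2\le v^*-t$. Therefore

$$
\hat r\,(f-t)-\Big(\frac{b_1}{\alpha_1}+2\delta\nu R^2\hat r\Big)g_1-\frac{b_2}{\alpha_2}\,g_2+2(u_2-\theta u_1)^2\ge0 .
$$

Multiplying by $T(\theta-\delta)>0$ makes all four coefficients polynomials of the required degree. The first is positive on $[-1,1]$, so a constant rescaling gives $\sigma_0\ge1$. This is (5). ∎

## 6. More than two ellipsoids

*Proof of Theorem 2.5.* We construct the instance, bound its optimal value from below, and then exhibit a better point of the relaxation.

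*The instance.* Let $b_1,\dots,b_{k^3}$ be the points of the grid $\{1/k,2/k,\dots,1\}^3$. The variables are $\zeta\in\mathbb{C}^{k^3}=\mathbb{R}^{2k^3}$, $y\in\mathbb{R}^3$, and $s\in\mathbb{R}$. Define

$$
\begin{aligned}
e_0&:=4-\|\zeta\|^2-\|y\|^2-s^2, & e_1&:=\|\zeta\|^2-1,\\
e_2+\mathrm i\,e_3&:=\textstyle\sum_l\zeta_l^2, & (e_4,e_5,e_6)^T&:=y-\textstyle\sum_l|\zeta_l|^2b_l,
\end{aligned}
$$

and

$$
f_0:=\textstyle\sum_l|\zeta_l|^2\|b_l\|^2-\|y\|^2 .
$$

Put $g_0:=e_0$ and $g_h:=e_0+\beta e_h$ for $h=1,\dots,6$. For small $\beta>0$, the inequalities $g_h\ge0$ define seven ellipsoids with the origin in their interiors. Their boundaries meet in $V:=\{e_0=\dots=e_6=0\}$.

*The optimal value.* On $V$, the numbers $p_l:=|\zeta_l|^2$ sum to one. Since $\sum_l\zeta_l^2=0$, each $p_l$ is at most $\frac12$. Hence, on $V$,

$$
f_0=\frac12\sum_{l,l'}p_lp_{l'}\|b_l-b_{l'}\|^2\ge\frac{1-\sum_lp_l^2}{2k^2}\ge\frac1{4k^2}.
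$$

Take the objective $f:=f_0+\tau\sum_{h=0}^6g_h$. By compactness, its minimum over the seven ellipsoids exceeds $1/(5k^2)$ once $\tau$ is large enough. Fix such a $\tau$.

*The relaxation.* Let $\ell_1,\dots,\ell_r$ be given, and put $\delta:=r/k^3\le1/(15k^2)$. Let $\Lambda$ be the real subspace of $\zeta$-space on which their linear parts vanish, and let $\Pi$ be the orthogonal projector onto $\Lambda$.

Since $\operatorname{trace}(I-\Pi)\le r$, some $2\times2$ diagonal block $D$ of $I-\Pi$ satisfies $0\preceq D\preceq\delta I$. Say it belongs to the coordinate $\zeta_{l_0}$, and let $E:\mathbb{R}^2\to\mathbb{R}^{2k^3}$ be the inclusion of that coordinate. For $\omega$ on the unit circle of $\mathbb{C}=\mathbb{R}^2$, put

$$
\zeta(\omega):=\Pi E(I-D)^{-1}\omega\in\Lambda .
$$

Then $\zeta_{l_0}(\omega)=\omega$ and $\|\zeta(\omega)\|^2\le1/(1-\delta)$. So $\sum_l\zeta_l(\omega)^2$ differs from $\omega^2$ by at most $\delta/(1-\delta)<1$. This closed curve winds twice around the origin, and so its convex hull contains the origin.

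Take the corresponding convex combination of the real matrices $\zeta(\omega)\zeta(\omega)^T$, and scale it to have trace one. The result is a matrix $Z\succeq0$ with range in $\Lambda$, at which the linearizations of $e_1,e_2,e_3$ vanish. The traces $p_l$ of its diagonal blocks sum to one, and $p_{l_0}\ge1-\delta$.

Put $y:=\sum_lp_lb_l$ and $s:=(3-\|y\|^2)^{1/2}$. Let $Y$ have $x=(0,y,s)$ and $X=xx^T+\operatorname{Diag}(Z,0)$. Then $g_h[Y]=0$ for all $h$. The moment matrix of $(1,\ell_1,\dots,\ell_r)$ has rank one, because the range of $Z$ lies in $\Lambda$. Finally,

$$
f[Y]=\sum_lp_l\|b_l-y\|^2\le\sum_lp_l\|b_l-b_{l_0}\|^2\le3\delta\le\frac1{5k^2},
$$

which is below the optimal value. ∎

We do not know whether a bounded number of variables suffices for three to six ellipsoids.

## References

[1] A. A. Agrachev, *Topology of quadratic maps and Hessians of smooth maps*, J. Soviet Math., 49 (1990), pp. 990–1013.

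[2] W. Ai and S. Zhang, *Strong duality for the CDT subproblem: A necessary and sufficient condition*, SIAM J. Optim., 19 (2009), pp. 1735–1756.

[3] K. M. Anstreicher, *Kronecker product constraints with an application to the two-trust-region subproblem*, SIAM J. Optim., 27 (2017), pp. 368–378.

[4] K. M. Anstreicher, *Solving two-trust-region subproblems using semidefinite optimization with eigenvector branching*, J. Optim. Theory Appl., 202 (2024), pp. 303–319.

[5] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

[6] G. Blekherman and A. Dunbar, *A topological approach to simple descriptions of convex hulls of sets defined by three quadrics*, preprint, 2024.

[7] S. Burer, *A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints*, arXiv:2303.01624, 2023.

[8] S. Burer and K. M. Anstreicher, *Second-order-cone constraints for extended trust-region subproblems*, SIAM J. Optim., 23 (2013), pp. 432–451.

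[9] S. Burer and K. M. Anstreicher, *Applications of the Lorentz positive cone in nonconvex quadratic optimization*, arXiv:2609.32017, 2026.

[10] M. R. Celis, J. E. Dennis, and R. A. Tapia, *A trust region strategy for nonlinear equality constrained optimization*, in Numerical Optimization 1984, SIAM, Philadelphia, 1985, pp. 71–82.

[11] L. Consolini and M. Locatelli, *Sharp and fast bounds for the Celis–Dennis–Tapia problem*, SIAM J. Optim., 33 (2023), pp. 868–898.

[12] H. Dette and W. J. Studden, *Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$*, Linear Algebra Appl., 345 (2002), pp. 169–193.

[13] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964), pp. 11–14.

[14] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

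[15] I. Pólik and T. Terlaky, *A survey of the S-lemma*, SIAM Rev., 49 (2007), pp. 371–418.

[16] S. Sakaue, Y. Nakatsukasa, A. Takeda, and S. Iwata, *Solving generalized CDT problems via two-parameter eigenvalues*, SIAM J. Optim., 26 (2016), pp. 1669–1694.

[17] A. Saxena, P. Bonami, and J. Lee, *Convex relaxations of non-convex mixed integer quadratically constrained programs: Extended formulations*, Math. Program., 124 (2010), pp. 383–411.

[18] J. F. Sturm and S. Zhang, *On cones of nonnegative quadratic functions*, Math. Oper. Res., 28 (2003), pp. 246–267.

[19] B. Yang and S. Burer, *A two-variable approach to the two-trust-region subproblem*, SIAM J. Optim., 26 (2016), pp. 661–680.

[20] Y. Ye and S. Zhang, *New results on quadratic minimization*, SIAM J. Optim., 14 (2003), pp. 245–267.

[21] J. Yuan, M. Wang, W. Ai, and T. Shuai, *New results on narrowing the duality gap of the extended Celis–Dennis–Tapia problem*, SIAM J. Optim., 27 (2017), pp. 890–909.
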